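\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption A}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Spectral Projected Subgradient Method without Predefined Step Sizes
for Nonsmooth Nonconvex Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a locally Lipschitz function over a closed convex set. The objective may be nonconvex and may be given as an expectation. Since Armijo backtracking can jam at a kink, spectral subgradient methods confine their steps to a predefined vanishing interval. We show that the max-type nonmonotone line search of the classical Spectral Projected Gradient method can replace this interval. For every Clarke regular or semismooth objective, a bounded run of the method with memory $M$ either has only stationary accumulation points, or converges to a point whose stationarity measure is $O(M^{-1/2})$. This order is exact, and the result fails for general Lipschitz functions. An adaptive choice of the memory makes all accumulation points stationary. Combined with an adaptive sample size, it gives the same conclusion almost surely for expectations, and convergence of the whole sequence to a solution in the convex case.
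\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{prob}
\min_{x\in\Omega} f(x),
\end{equation}
where $\Omega\subseteq\R^n$ is a nonempty closed convex set with an inexpensive projection and $f$ is locally Lipschitz. Neither differentiability nor convexity of $f$ is required. We treat the case in which $f$ can be evaluated, as in finite sum problems. We also treat the case $f(x)=E(F(x,\xi))$, in which one works with the Sample Average Approximation (SAA)
\begin{equation}\label{SAA}
f_N(x)=\frac1N\sum_{i=1}^N F(x,\xi_i)
\end{equation}
built from independent copies $\xi_1,\xi_2,\ldots$ of $\xi$.

The Spectral Projected Gradient (SPG) method of Birgin, Mart\'inez and Raydan \cite{BMR} combines the spectral coefficient of \cite{BB} with the line search of Grippo, Lampariello and Lucidi \cite{GLL}. A trial point is compared with the largest of the last $M+1$ function values. For smooth $f$ all accumulation points are stationary whatever the value of $M$, and the memory only serves to accept more spectral steps.

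Kreji\'c, Krklec Jerinki\'c and Ostoji\'c \cite{KKO} carried these ingredients over to nonsmooth convex problems with a variable sample size. In their experiments the spectral coefficient pays off mainly in combination with the nonmonotone line search. Their proof, however, makes no use of the line search. The step multiplier is restricted to $[C_1/k,C_2/k]$, and convergence follows from that restriction. The interval is kept in the adaptive method of \cite{KO}, where the difficulty of bounding line search steps from below is pointed out. This leaves the question of what the line search achieves when the interval is removed.

The known results suggest a negative answer. The gradient method with exact line search can converge to a nonoptimal point of a convex function \cite{Wolfe}. Asl and Overton \cite{AO} proved the same for Armijo--Wolfe steps, from almost every starting point. Convergent methods therefore add something to the line search or abandon it. Bundle and gradient sampling methods \cite{Wolfe,BLO} combine several subgradients through a quadratic program. Subgradient methods for nonconvex problems use predefined nonsummable steps \cite{EN,DDKL}. The line searches of \cite{Nes,FGSS} for convex problems use a predefined nonsummable tolerance. Nonmonotone line searches without such additions are analyzed in \cite{ACPT,KKL} for upper-$\mathcal C^2$ functions. That class satisfies a descent lemma, which keeps the steps away from zero, and it contains neither $|x|$ nor the hinge loss.

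We show that the memory of the max-type rule limits jamming without any descent lemma. The decrease collected during the last $M$ iterations is available to the next one. Away from stationary points this allowance is, on average, proportional to the sum of the last $M$ steps, so the steps cannot be summable if $M$ is large. The results hold for Clarke regular and for semismooth functions, hence for convex functions, their differences, and locally Lipschitz semialgebraic functions. They can be summarized as follows:
\begin{itemize}
\item[i)] SPG with memory $M$, run with subgradients in place of gradients, reaches stationarity up to $O(M^{-1/2})$, and exact stationarity on piecewise affine problems if $M$ is large enough;
\item[ii)] an adaptive memory rule, which uses no constant of the problem, makes every accumulation point stationary;
\item[iii)] with an adaptive sample size the same holds almost surely (a.s.) for expectations, and for convex problems the iterates converge to a solution, without the step size interval of \cite{KKO,KO} and without their hypothesis on the summability of the SAA errors;
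\item[iv)] the order $M^{-1/2}$ is attained by a convex function of two variables, and no amount of memory suffices for general Lipschitz functions.
\end{itemize}

Section 2 states the algorithm. Section 3 contains the convergence analysis, first for exact function values and then for expectations. The two examples behind iv) are in Section 4, and conclusions are drawn in Section 5.

\section{The Method}

We write $P_\Omega$ for the orthogonal projection onto $\Omega$ and $N_\Omega(x)$ for the normal cone at $x\in\Omega$. The set of vectors that may be used as subgradients at $x$ is denoted by $\D(x)$. The main example is the Clarke subdifferential $\partial f(x)$.

\medskip
\noindent{\bf Algorithm 1: NM-SPS}\\
({\bf N}on{\bf m}onotone {\bf S}pectral {\bf P}rojected {\bf S}ubgradient Method)
\begin{itemize}
\item[S0] \textit{Initialization.} Take $x_0\in\Omega$, $\eta,\beta\in(0,1)$, $0<\underline\zeta\le\zeta_0\le\overline\zeta<\infty$, and $\varepsilon_k\ge0$ with $\sum_k\varepsilon_k<\infty$. Put $k=0$, $m_0=0$.
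\item[S1] \textit{Direction.} Pick $g_k\in\D(x_k)$ and let $x_k(t)=P_\Omega(x_k-tg_k)$.
\item[S2] \textit{Step size.} Let $V_k=\max_{k-m_k\le j\le k}f(x_j)$. Let $t_k$ be the first of the numbers $t=\zeta_k,\beta\zeta_k,\beta^2\zeta_k,\ldots$ for which
\begin{equation}\label{armijo}
f(x_k(t))\le V_k+\varepsilon_k+\eta\, g_k^T(x_k(t)-x_k).
\end{equation}
\item[S3] \textit{Main update.} Put $x_{k+1}=x_k(t_k)$ and $s_k=x_{k+1}-x_k$.
\item[S4] \textit{Memory update.} Select an integer $0\le m_{k+1}\le m_k+1$.
\item[S5] \textit{Spectral coefficient update.} Take $y_k\in\D(x_{k+1})-g_k$. If $s_k^Ty_k\le0$, put $\zeta_{k+1}=\overline\zeta$. Otherwise let $\zeta_{k+1}$ be the projection of $s_k^Ts_k/s_k^Ty_k$ onto $[\underline\zeta,\overline\zeta]$.
\item[S6] Increase $k$ by one and return to S1.
\end{itemize}

With $\varepsilon_k=0$ and $m_k=\min\{k,M\}$ this is the variant SPG1 of \cite{BMR}, with subgradients in place of gradients. The analysis uses only two properties of the trial steps: $\zeta_k\in[\underline\zeta,\overline\zeta]$, and if $t_k<\zeta_k$ then some $t\le t_k/\beta$ violates \eqref{armijo}. It therefore also covers backtracking by safeguarded interpolation, as in \cite{BMR}, and other spectral formulas.

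Step S2 terminates if $V_k+\varepsilon_k>f(x_k)$, by continuity. By the usual argument it also terminates if $f$ is differentiable at $x_k$ and $g_k=\nabla f(x_k)$. Hence positive tolerances, however small, make the method well defined for arbitrary subgradients. This is the only purpose of $\varepsilon_k$, a device taken from \cite{LF}. Zero tolerances are allowed, and then the results refer to runs in which S2 always terminates.

Besides fixed and growing memories we consider an adaptive one. Fix $\Delta>0$, let $T_k=1+\sum_{j<k}t_j$, and let $m_{k+1}$ be the largest integer $m\in[0,m_k+1]$ such that
\begin{equation}\label{adapt}
\max_{k+1-m\le j\le k+1}f(x_j)\le f(x_{k+1})+\Delta/T_{k+1}^2 .
\end{equation}
Thus old values are discarded only when they lie too far above the current one. The threshold depends on the accumulated steps rather than on $k$, in the spirit of the path-based level control of \cite{GK}.

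\section{Convergence}

\begin{assumption}\label{A1}
The function $f$ is locally Lipschitz on $\Omega$. The map $\D$ is locally bounded on $\Omega$ and has a closed graph and nonempty convex values. For every $\bar x\in\Omega$,
\begin{equation}\label{semi}
\limsup_{x\to\bar x,\ x\in\Omega\setminus\{\bar x\}}\ \max_{g\in\D(x)}
\frac{g^T(x-\bar x)-f(x)+f(\bar x)}{\|x-\bar x\|}\le0 .
\end{equation}
\end{assumption}

The assumption holds with $\D=\partial f$ if $f$ is Clarke regular \cite{Clarke}, in particular if it is convex. Indeed, if $g\to\bar g$ and $(x-\bar x)/\|x-\bar x\|\to h$, then $\bar g\in\partial f(\bar x)$ and the quotient tends to $\bar g^Th-f'(\bar x;h)\le0$. It also holds if $f$ is semismooth, because the quotient then tends to zero \cite{Mif,QS}. Locally Lipschitz semialgebraic functions, and more generally tame ones, are semismooth \cite{BDL}. For semialgebraic $f$ one may also take for $\D$ the convex hull of a semialgebraic conservative field \cite{DD}, which covers backpropagation through ReLU networks \cite{BP}.

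Define
\[
\mathcal S(x)=\D(x)+N_\Omega(x),\qquad \sigma(x)=\dist(0,\mathcal S(x)).
\]
The set $\mathcal S(x)$ is closed and convex, and $x$ is called stationary if $\sigma(x)=0$. For a bounded sequence $\{x_k\}$ we denote by $G$ a common bound for the Lipschitz constant of $f$ and for the norms of the elements of $\D$, on the part of $\Omega$ within distance one of the sequence. The iterates are bounded whenever $\{x\in\Omega: f(x)\le f(x_0)+\sum_k\varepsilon_k\}$ is bounded. We can now state the main result.

\begin{theorem}\label{main}
Let Assumption A\ref{A1} hold and let $\{x_k\}$ be a bounded sequence produced by Algorithm NM-SPS.
\begin{itemize}
\item[(i)] Let $m_k=\min\{k,M\}$ with $M\ge1$. Then $\{f(x_k)\}$ converges. Either all accumulation points of $\{x_k\}$ are stationary, or $\{x_k\}$ converges to a point $\bar x$ with
\begin{equation}\label{floor}
\sigma(\bar x)\le G\sqrt{\frac{1+\eta}{\beta M}} .
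\end{equation}
\item[(ii)] Let $m_k\to\infty$ and $k-m_k\to\infty$, for instance $m_k=\lfloor k/2\rfloor$. Then every accumulation point $\bar x$ with $f(\bar x)=\limsup_k f(x_k)$ is stationary.
\item[(iii)] Let $m_k$ be chosen by \eqref{adapt}. Then $\{f(x_k)\}$ converges and all accumulation points of $\{x_k\}$ are stationary.
\end{itemize}
\end{theorem}

The proof treats summable and nonsummable steps in two separate propositions. We first collect facts about any sequence $x_{k+1}=P_\Omega(x_k-t_kg_k)$ in $\Omega$ with $t_k>0$ and $\|g_k\|\le G$. Put $w_k=-s_k/t_k$ and $\nu_k=w_k-g_k$. The properties of the projection give
\begin{equation}\label{proj}
\nu_k\in N_\Omega(x_{k+1}),\quad \|\nu_k\|\le G,\quad \|s_k\|\le Gt_k,\quad \|s_k\|^2\le -t_kg_k^Ts_k .
\end{equation}
For any $\bar x\in\Omega$ we have the identity
\begin{equation}\label{ident}
\tfrac12\|x_k-\bar x\|^2-\tfrac12\|x_{k+1}-\bar x\|^2
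=t_k(g_k+\nu_k)^T(x_{k+1}-\bar x)+\tfrac12\|s_k\|^2 .
\end{equation}
It is normally used to bound the progress towards $\bar x$ from below. We need the opposite bound. Since $t_kg_k^Ts_k+\frac12\|s_k\|^2\le0$,
\begin{equation}\label{rev}
\tfrac12\|x_k-\bar x\|^2-\tfrac12\|x_{k+1}-\bar x\|^2\le t_ka_k,
\qquad a_k:=g_k^T(x_k-\bar x)+\nu_k^T(x_{k+1}-\bar x).
\end{equation}
To estimate $a_k$, let $\omega(r)$ be the supremum of
\[
g^T(x-\bar x)-f(x)+f(\bar x)+\nu^T(x'-\bar x)
\]
over all $x,x'\in\Omega$ within distance $r$ of $\bar x$, all $g\in\D(x)$, and all $\nu\in N_\Omega(x')$ with $\|\nu\|\le G$. Then
\begin{equation}\label{omega}
0\le\omega(r)=o(r)\quad\text{as } r\to0 .
\end{equation}
For the first three terms this is \eqref{semi}. For the last one, if $x'\to\bar x$ and $\nu\to\bar\nu$, then $\bar\nu\in N_\Omega(\bar x)$, and so $\nu^T(x'-\bar x)\le(\nu-\bar\nu)^T(x'-\bar x)=o(\|x'-\bar x\|)$.

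Finally, $(x_j-x_{k+1})/\sum_{l=j}^kt_l$ is a convex combination of $w_j,\ldots,w_k$. As $\mathcal S(\bar x)$ is convex,
\begin{equation}\label{mean}
\sigma(\bar x)\le\frac{\|x_{k+1}-x_j\|}{\sum_{l=j}^kt_l}+\sup_{l\ge j}\dist(w_l,\mathcal S(\bar x)),\qquad j\le k .
\end{equation}
The supremum tends to zero as $j\to\infty$ if $x_k\to\bar x$ and all accumulation points of $\{g_k\}$ belong to $\D(\bar x)$.

\begin{proposition}\label{P1}
Let Assumption A\ref{A1} hold. Suppose that, for all large $k$, the bounded sequence $\{x_k\}$ is produced by Steps S1--S3 with $\zeta_k\ge\underline\zeta$ and with any reference values $V_k\ge\max_{0\le i\le M}f(x_{k-i})$, where $M\ge1$. If $r_k:=\sum_{j\ge k}t_j$ is finite, then $\{x_k\}$ converges to a point $\bar x$ and
\begin{equation}\label{speed}
\sigma(\bar x)\le\limsup_{k\to\infty}\frac{\|x_k-\bar x\|}{r_k}\le G\sqrt{\frac{1+\eta}{\beta M}} .
\end{equation}
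\end{proposition}

\begin{proof}
By \eqref{proj} the sequence has finite length, and its limit satisfies $\|x_k-\bar x\|\le Gr_k$. Letting $k\to\infty$ and then $j\to\infty$ in \eqref{mean} gives the first inequality in \eqref{speed}.

For large $j$ we have $t_j<\underline\zeta$, so some $t\le t_j/\beta$ violates \eqref{armijo}. Since $\|x_j(t)-x_j\|\le Gt$, this implies $V_j<f(x_j)+(1+\eta)G^2t$. Thus
\begin{equation}\label{slack}
V_j-f(x_j)\le Ct_j,\qquad C:=(1+\eta)G^2/\beta .
\end{equation}
Fix a large $k$ and $i\in\{1,\ldots,M\}$, and consider the indices $j_0=k$ and $j_p=k+i+(p-1)M$, $p\ge1$. Consecutive indices differ by at most $M$, so $f(x_{j_{p-1}})\le V_{j_p}$. By \eqref{slack},
\[
f(x_k)-f(\bar x)=\sum_{p\ge1}\big(f(x_{j_{p-1}})-f(x_{j_p})\big)\le C\sum_{p\ge1}t_{j_p}.
\]
As $i$ runs from $1$ to $M$, the sets $\{j_p:p\ge1\}$ form a partition of $\{k+1,k+2,\ldots\}$. Adding the $M$ inequalities yields
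\begin{equation}\label{key}
f(x_k)-f(\bar x)\le\frac CM\,r_{k+1}\quad\text{for all large }k .
\end{equation}
For $j\ge k$ the definition of $\omega$ gives $a_j\le f(x_j)-f(\bar x)+\omega(Gr_k)$. We sum \eqref{rev} over $j\ge k$ and use \eqref{key} together with $2t_jr_{j+1}\le r_j^2-r_{j+1}^2$:
\[
\tfrac12\|x_k-\bar x\|^2\le\frac CM\sum_{j\ge k}t_jr_{j+1}+r_k\,\omega(Gr_k)
\le\frac{C}{2M}\,r_k^2+r_k\,\omega(Gr_k).
\]
The last term is $o(r_k^2)$ by \eqref{omega}, which proves the second inequality.
\end{proof}

The second proposition does not involve the memory. It is stated for inexact subgradients, as required in Subsection 3.1. Following the iterates through a small neighborhood of a nonstationary point is a classical technique for generalized gradient methods \cite{EN}. Here we follow them backwards, and the Armijo term takes the place of the usual hypothesis $t_k\to0$.

\begin{proposition}\label{P2}
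Let Assumption A\ref{A1} hold. Let $x_{k+1}=P_\Omega(x_k-t_kg_k)$, where $\{x_k\}\subseteq\Omega$ and $\{g_k\}$ are bounded, $0<t_k\le\overline\zeta$ and $\sum_kt_k=\infty$. Put $\bar f=\limsup_kf(x_k)$ and assume that
\begin{itemize}
\item[(a)] $g\in\D(x)$ for every accumulation point $(x,g)$ of $\{(x_k,g_k)\}$;
\item[(b)] $\limsup_k\big(f(x_{k+1})+\eta\|s_k\|^2/t_k\big)\le\bar f$.
\end{itemize}
Then every accumulation point $\bar x$ of $\{x_k\}$ with $f(\bar x)=\bar f$ is stationary.
\end{proposition}

\begin{proof}
Enlarge $G$ so that $\|g_k\|\le G$. By (b) there are numbers $\gamma_k\to0$ with
\begin{equation}\label{short}
\eta\|s_k\|^2/t_k\le f(\bar x)-f(x_{k+1})+\gamma_k\le G\|x_{k+1}-\bar x\|+\gamma_k .
\end{equation}
Suppose that $\sigma:=\sigma(\bar x)>0$. Let $h$ be the unit vector in the direction of the shortest element of $\mathcal S(\bar x)$. Then $h^Tw\ge\sigma$ for all $w\in\mathcal S(\bar x)$.

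We claim that there are $\delta>0$ and $k_0$ such that
\begin{equation}\label{drift}
h^Tw_k\ge\sigma/2\quad\text{whenever } k\ge k_0 \text{ and } \|x_{k+1}-\bar x\|\le\delta .
\end{equation}
Otherwise $h^Tw_k<\sigma/2$ and $x_{k+1}\to\bar x$ along a subsequence. By \eqref{short} and $t_k\le\overline\zeta$, also $x_k\to\bar x$ along it. By (a) and \eqref{proj}, the corresponding vectors $w_k$ have an accumulation point in $\mathcal S(\bar x)$, which is impossible. For the indices in \eqref{drift} we have $\|s_k\|\ge\sigma t_k/2$, and \eqref{short} becomes
\begin{equation}\label{tbound}
t_k\le\frac{4}{\eta\sigma^2}\big(G\|x_{k+1}-\bar x\|+\gamma_k\big).
\end{equation}

Fix $r\in(0,\delta/(2G)]$ and let $j\to\infty$ along a subsequence with $x_j\to\bar x$. Let $i=i(j)$ be the largest index below $j$ such that $\tau:=\sum_{k=i}^{j-1}t_k\ge r$. Because $\sum_kt_k=\infty$, this index exists for large $j$ and tends to infinity. By its maximality, for large $j$ and $i\le k<j$,
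\[
\|x_{k+1}-\bar x\|\le Gr+\|x_j-\bar x\|\le2Gr\le\delta .
\]
So \eqref{drift} applies to all these $k$, and
\[
\|x_i-x_j\|\ge h^T(x_i-x_j)=\sum_{k=i}^{j-1}t_kh^Tw_k\ge\sigma\tau/2 .
\]
Moreover $\gamma_i\le G^2r$ for large $j$, and then \eqref{tbound} with $k=i$ gives
\[
\tau\le r+t_i\le Kr,\qquad K:=1+12G^2/(\eta\sigma^2).
\]
Hence $x_i,\ldots,x_j$ all lie within distance $2GKr$ of $\bar x$. Summing \eqref{rev} we obtain
\[
\tau\max_{i\le k<j}a_k\ge\tfrac12\|x_i-x_j\|^2+(x_i-x_j)^T(x_j-\bar x)
\ge\frac{\sigma^2\tau^2}{8}-G\tau\|x_j-\bar x\| .
\]
Thus some $k=k(j)\in[i,j)$ satisfies $a_k\ge\sigma^2r/8-G\|x_j-\bar x\|$.

Pass to a subsequence along which $(x_k,g_k,x_{k+1},\nu_k)$, with $k=k(j)$, converges to $(x,g,x',\nu)$. Then $g\in\D(x)$, $\nu\in N_\Omega(x')$, $\|\nu\|\le G$ and $f(x)\le\bar f=f(\bar x)$. Therefore
\[
\frac{\sigma^2r}{8}\le g^T(x-\bar x)+\nu^T(x'-\bar x)
\le f(x)-f(\bar x)+\omega(2GKr)\le\omega(2GKr).
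\]
The constant $K$ does not depend on $r$, so this contradicts \eqref{omega} as $r\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume first that $\sum_kt_k<\infty$. Then $\{x_k\}$ and $\{f(x_k)\}$ converge, and (i) follows from Proposition \ref{P1}. In case (ii) that proposition applies with every $M$, so the limit is stationary. In case (iii) the thresholds $\Delta/T_k^2$ are bounded below by some $\gamma>0$. Choose $k_1$ such that $|f(x_j)-f(x_k)|\le\gamma$ for all $j,k\ge k_1$. Induction based on \eqref{adapt} gives $m_k\ge k-k_1$ for $k\ge k_1$. Again Proposition \ref{P1} applies with every $M$.

Now assume that $\sum_kt_k=\infty$. By \eqref{armijo} and \eqref{proj},
\begin{equation}\label{dec}
f(x_{k+1})+\eta\|s_k\|^2/t_k\le V_k+\varepsilon_k .
\end{equation}
Since $m_{k+1}\le m_k+1$, it follows that $V_{k+1}\le V_k+\varepsilon_k$. The sequence $\{V_k\}$ is bounded, so it converges to some $V_*$. In cases (i) and (ii) we have $k-m_k\to\infty$, and hence $V_*=\limsup_kf(x_k)$. In case (iii) we have $0\le V_k-f(x_k)\le\Delta/T_k^2\to0$, and hence $f(x_k)\to V_*$. In all cases \eqref{dec} gives hypothesis (b) of Proposition \ref{P2}, while (a) holds because $\D$ has a closed graph. This proves (ii) and (iii).

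For (i) it remains to show that $f(x_k)\to V_*$, which we do as in \cite{GLL}. Let $\ell(k)\in[k-M,k]$ satisfy $f(x_{\ell(k)})=V_k$. Suppose that $f(x_{\ell(k)-p})\to V_*$ for some $p\ge0$, as is true for $p=0$. Then \eqref{dec} gives $s_{\ell(k)-p-1}\to0$, so the same holds with $p+1$ in place of $p$. Every $k$ equals $\ell(k+M)-p$ for some $p\in\{0,\ldots,M\}$, and the claim follows.
\end{proof}

The first alternative in (i) is exact stationarity. An error can only remain if the iterates converge along a path of finite length, and then only the value of $G$ near the limit matters. No Sard-type condition on the critical values is needed. For convex and for piecewise affine problems we obtain the following, where $f^*$ is the optimal value of \eqref{prob}.

\begin{corollary}\label{cor}
Let $\{x_k\}$ be a bounded sequence produced by Algorithm NM-SPS with $\D=\partial f$.
\begin{itemize}
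\item[(i)] If $f$ is convex, $\Omega$ has diameter $R$ and $m_k=\min\{k,M\}$, $M\ge1$, then $\lim_kf(x_k)-f^*\le GR\sqrt{(1+\eta)/(\beta M)}$.
\item[(ii)] If $f$ is convex, $m_k\to\infty$ and $k-m_k\to\infty$, then $f(x_k)\to f^*$.
\item[(iii)] Let $f$ be continuous and piecewise affine with finitely many pieces, and let $\Omega$ be a polyhedron. There is $M_0$, depending only on $f$, $\Omega$, $\eta$ and $\beta$, such that all accumulation points are stationary if $m_k=\min\{k,M\}$ and $M\ge M_0$.
\end{itemize}
\end{corollary}

\begin{proof}
For convex $f$ we have $f(\bar x)-f(x)\le\sigma(\bar x)\|\bar x-x\|$ for all $x,\bar x\in\Omega$. This gives (i). It also gives (ii), because $\limsup_kf(x_k)$ is attained at an accumulation point. In (iii) there are only finitely many sets $\mathcal S(x)$. It suffices to make the bound \eqref{floor} smaller than the least positive value of $\sigma$.
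\end{proof}

\subsection{Objectives in the form of expectation - Adaptive NM-SPS}

We now let $f(x)=E(F(x,\xi))$.

\begin{assumption}\label{A2}
The set $\Omega$ is compact, with diameter $R$, and $F$ is measurable in $\xi$. For every $\xi$, the function $F(\cdot,\xi)$ is Lipschitz with constant $L(\xi)$ on a fixed open set $U\supset\Omega$, and it satisfies \eqref{semi} with its Clarke subdifferential. The random variables $L(\xi)$ and $F(x_0,\xi)$ are square integrable.
\end{assumption}

Put $\D_N(x)=\frac1N\sum_{i=1}^N\partial F(x,\xi_i)$ and $\D(x)=E(\partial F(x,\xi))$. The latter is the compact convex set with support function $h\mapsto E(F^\circ(x,\xi;h))$, where $F^\circ$ is the Clarke directional derivative. Stationarity refers to this map $\D$. One has $\D(x)\supseteq\partial f(x)$, with equality if the functions $F(\cdot,\xi)$ are regular \cite[Theorem 2.7.2]{Clarke}.

The sample size rule follows the principle of \cite{KK,KO} of comparing a stationarity measure with the precision of the sample. The length of a single step is not such a measure for a nonsmooth problem. We use the quotient in \eqref{mean} instead, which is the norm of an aggregate subgradient, as in the stopping test of \cite{Wolfe}.

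\medskip
\noindent{\bf Algorithm 2: ANM-SPS}\\
({\bf A}daptive {\bf N}on{\bf m}onotone {\bf S}pectral {\bf P}rojected {\bf S}ubgradient Method)
\begin{itemize}
\item[S0] \textit{Initialization.} As in Algorithm 1, with all $\varepsilon_k>0$. Take also $N_0\in\mathbb N$ and $\Delta>0$, and put $\kappa=0$. Write $\phi_j=f_{N_j}(x_j)$.
\item[S1--S3] \textit{Step.} As in Algorithm 1, with $f_{N_k}$ and $\D_{N_k}$ in place of $f$ and $\D$, and with $V_k=\max_{k-m_k\le j\le k}\phi_j$.
\item[S4a] \textit{Sample size update.} If
\begin{equation}\label{test}
\|x_{k+1}-x_j\|\le N_k^{-1/4}\sum_{l=j}^kt_l
\end{equation}
for some $j\le k$ with $j-\kappa\in\{0,1,2,4,8,\ldots\}$, put $N_{k+1}=2N_k$ and $\kappa=k+1$. Otherwise put $N_{k+1}=N_k$.
\item[S4b] \textit{Memory update.} Use \eqref{adapt}, with $\phi_j$ in place of $f(x_j)$ for all $j$.
\item[S5--S6] As in Algorithm 1, with $\D_{N_k}$ in place of $\D$.
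\end{itemize}

The reference value is formed from the same sampled values as in \cite{KKO}. The test \eqref{test} requires $O(\log k)$ stored iterates.

\begin{theorem}\label{stoch}
Let Assumption A\ref{A2} hold. With probability one, every run of Algorithm ANM-SPS has the following properties: $N_k\to\infty$, the sequence $\{f(x_k)\}$ converges, and all accumulation points of $\{x_k\}$ are stationary. If the functions $F(\cdot,\xi)$ are convex, then in addition $\{x_k\}$ converges to a solution of \eqref{prob}.
\end{theorem}

\begin{proof}
\emph{An event of probability one.} Let $e(N)=\max_{x\in\Omega}|f_N(x)-f(x)|$. For a class of functions that is Lipschitz in a parameter ranging over a bounded subset of $\R^n$, with square integrable envelope and Lipschitz constant, one has $E(e(N))=O(N^{-1/2})$; see \cite[Example 19.7 and Corollary 19.35]{vdV}. Taking expectations, we conclude that a.s.
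\begin{equation}\label{esum}
\sum_{i\ge0}(2^iN_0)^{1/4}\,e(2^iN_0)<\infty .
\end{equation}
For an open ball $B\subseteq U$ with rational center and radius, and for a rational vector $h\ne0$, let
\[
H_{B,h}(\xi)=\sup\Big\{\frac{F(y+th,\xi)-F(y,\xi)}{t}:\ t>0,\ y\in B,\ y+th\in B\Big\}.
\]
This function is measurable and $|H_{B,h}|\le L\|h\|$. It bounds $F^\circ(x,\xi;h)$ from above for $x\in B$, and it tends to $F^\circ(x,\xi;h)$ as $B\ni x$ shrinks to $x$. We work on the event on which \eqref{esum} holds and the strong law of large numbers holds for $L$ and for all $H_{B,h}$. On this event the maps $\D_N$ are bounded uniformly in $N$. Moreover, as in \cite{SX},
\begin{equation}\label{outer}
N_k\to\infty,\quad x_k\to x,\quad \D_{N_k}(x_k)\ni g_k\to g\quad\Longrightarrow\quad g\in\D(x)
\end{equation}
for arbitrary sequences. Indeed, $g^Th\le E(H_{B,h})$ for every $B\ni x$, and dominated convergence gives $g^Th\le E(F^\circ(x,\xi;h))$.

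The same argument shows that $\D$ has a closed graph. The maximum in \eqref{semi} for $(f,\D)$ is the expectation of the corresponding maxima for $F(\cdot,\xi)$, which are bounded by $2L(\xi)$. By Fatou's lemma, $(f,\D)$ satisfies Assumption A\ref{A1}. So does each pair $(f_N,\D_N)$.

\emph{The sample size tends to infinity.} Suppose that $N_k=N$ for all $k\ge\kappa$, where $\kappa$ has its final value. Then $\sum_kt_k<\infty$, since otherwise \eqref{test} would eventually hold with $j=\kappa$. So $x_k\to\bar x$ and $\{\phi_k\}$ converges. As in the proof of Theorem \ref{main}(iii), $m_k\to\infty$. Proposition \ref{P1} applies to $(f_N,\D_N)$ with every $M$ and gives $\|x_j-\bar x\|/r_j\to0$. Choose $j=\kappa+2^p$ for which this quotient is below $N^{-1/4}$. Then \eqref{test} holds for all large $k$, a contradiction. Hence $N_k\to\infty$, and \eqref{outer} yields hypothesis (a) of Proposition \ref{P2}.

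\emph{The reference values converge.} Put $b_k=\varepsilon_k+e(N_k)+e(N_{k+1})$ if $N_{k+1}\ne N_k$, and $b_k=\varepsilon_k$ otherwise. By \eqref{esum}, $\sum_kb_k<\infty$. With $d_k=-g_k^Ts_k\ge\|s_k\|^2/t_k$, the line search condition gives
\begin{equation}\label{decs}
\phi_{k+1}+\eta d_k\le V_k+b_k,\qquad V_{k+1}\le V_k+b_k .
\end{equation}
Since $\{V_k\}$ is bounded, it converges to some $V_*$, and the nonnegative numbers $c_k=V_k+b_k-V_{k+1}$ are summable.

\emph{Stationarity.} If $\sum_kt_k<\infty$, then $x_k\to\bar x$. The test \eqref{test} succeeds for infinitely many pairs $(j,k)$, with $j\to\infty$ and $N_k\to\infty$. By \eqref{mean}, $\sigma(\bar x)=0$. If $\sum_kt_k=\infty$, then $0\le V_k-\phi_k\le\Delta/T_k^2\to0$. Since $e(N_k)\to0$, we get $f(x_k)\to V_*$, and \eqref{decs} gives hypothesis (b) of Proposition \ref{P2}. All accumulation points are therefore stationary.

\emph{The convex case.} Let $x^*$ be an accumulation point. It is stationary, hence a solution. We have $\nu_k^T(x_{k+1}-x^*)\ge0$ and
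\[
g_k^T(x_{k+1}-x^*)\ge f_{N_k}(x_k)-f_{N_k}(x^*)-d_k\ge-2e(N_k)-d_k .
\]
So \eqref{ident} implies
\begin{equation}\label{fejer}
\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2+4t_ke(N_k)+2t_kd_k .
\end{equation}
Among the iterations that use a given sample size $N$, the test \eqref{test} with $j=\kappa$ fails at all but the last. The steps of these iterations therefore add up to at most $RN^{1/4}+\overline\zeta$, and $\sum_kt_ke(N_k)<\infty$ by \eqref{esum}. Next, \eqref{decs} and Step S4b give $\eta d_k\le c_k+\Delta/T_{k+1}^2$. Since $t_k\le\overline\zeta$ and $t_k/T_{k+1}^2\le1/T_k-1/T_{k+1}$, we also have $\sum_kt_kd_k<\infty$. By \eqref{fejer}, $\|x_k-x^*\|$ converges. Its limit is zero because $x^*$ is an accumulation point.
\end{proof}

\section{Sharpness of the results}

We first show that the order $M^{-1/2}$ in Theorem \ref{main} cannot be improved. The function is a rescaled and truncated version of the one used in \cite{AO} against the monotone line search. It is convex, with Lipschitz constant at most $\sqrt2$.

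\begin{proposition}\label{lower}
Let $M\ge1$, $\rho=\frac12\sqrt{\eta/(M+1)}$, $\Omega=\R^2$ and
\[
f(u,v)=\max\{|u|+\rho v,\,-\rho\}.
\]
Apply Algorithm NM-SPS with $\D=\partial f$, $\varepsilon_k=0$ and $m_k\le M$. There is $\bar u>0$ such that, for all but countably many $u_0\in(0,\bar u)$, the run started at $(u_0,0)$ is well defined and converges to a point $\bar x$ with $\sigma(\bar x)\ge\rho$ and $f(\bar x)-f^*\ge\rho/2$.
\end{proposition}

\begin{proof}
Put
\[
\chi=\frac{1+(2M+1)\rho^2}{1+\eta-\rho^2}<1,\qquad \bar u=\frac{1-\chi}{4\rho(M+1)},
\]
and let $W=\{(u,v):u\ne0,\ v\ge-1/2\}$. On $W$ we have $f=|u|+\rho v$ and $\nabla f=(\operatorname{sign}u,\rho)$. Assume that $x_k=(u_k,v_k)\in W$ for all $k\le K$. We show that $x_{K+1}\in W$.

For $k<K$, either $y_k=0$ or $s_k^Ts_k/s_k^Ty_k=t_k(1+\rho^2)/2$. So $t_0,\ldots,t_K$ belong to a fixed countable set, generated from $\zeta_0,\underline\zeta,\overline\zeta$ by the factors $\beta$ and $(1+\rho^2)/2$. We exclude those $u_0$ that are finite signed sums of its elements. Then $u_{K+1}\ne0$.

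Let $k\le K$ and let $U_k$ be the largest of $|u_l|$, $\max\{0,k-M\}\le l\le k$. Since $t_l\le|u_l|+|u_{l+1}|$ and $v_{l+1}=v_l-\rho t_l$, condition \eqref{armijo} gives
\[
|u_{k+1}|+\eta t_k\le V_k-\rho v_{k+1}\le U_k+\rho^2\big((2M+1)U_k+|u_{k+1}|\big).
\]
If step $k$ changes the sign of $u$, then $t_k\ge|u_{k+1}|$, and so $|u_{k+1}|\le\chi U_k$. Every other step decreases $|u|$. Let $z_0=u_0$ and let $z_p$ be the value of $|u|$ just after the $p$-th sign change. Then $z_p$ is at most $\chi$ times the largest of its at most $M+1$ immediate predecessors, and hence $z_p\le\chi^{\lceil p/(M+1)\rceil}u_0$. The sum of the steps is the total variation of $u$, so
\[
\sum_{k\le K}t_k\le2\sum_pz_p\le\frac{2(M+1)u_0}{1-\chi}\le\frac1{2\rho}.
\]
Thus $v_{K+1}\ge-1/2$, which completes the induction. The steps are summable and the limit has $v\ge-1/2$. At such a point every subgradient has second component $\rho$, and $f\ge-\rho/2=f^*+\rho/2$.
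\end{proof}

The second example shows that condition \eqref{semi} cannot be omitted.

\begin{proposition}\label{nosemi}
There are a Lipschitz function on $\R^2$ and parameters of Algorithm NM-SPS such that, for every choice of $m_k$, the function is smooth near each iterate and the iterates converge to a point $\bar x$ with $\dist(0,\partial f(\bar x))\ge1$.
\end{proposition}

\begin{proof}
Let $\Omega=\R^2$ and $f(u,v)=v+\psi(u)$, where $\psi(u)=-3u$ for $u\le0$ and
\[
\psi(u)=-u+\frac{\ln3}{\pi}\,u\sin(2\pi\log_3u)\quad\text{for }u>0 .
\]
The function is Lipschitz, and all its Clarke subgradients have second component one. At the points $3^{-k}(1,1)$ we have $f=0$ and $\nabla f=(1,1)$. Take $x_0=(1,1)$, $\beta=1/3$, $\zeta_0=\overline\zeta=2/3$ and $\varepsilon_k=2\cdot3^{-k}$.

Suppose that $x_j=3^{-j}(1,1)$ for $j\le k$. Then $V_k=0$ and $\zeta_k=2/3$. A trial step $t\ge2\cdot3^{-k}$ gives $f(x_k(t))=2(t-3^{-k})\ge\varepsilon_k$ and is rejected. The next trial step is $t=2\cdot3^{-k-1}$. It leads to $3^{-k-1}(1,1)$ and is accepted, because $2\eta t<\varepsilon_k$. Hence $x_k\to0$.
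\end{proof}

\section{Conclusions}

The max-type line search of the SPG method is by itself a convergence mechanism for nonsmooth problems, convex or not. With memory $M$ it reaches stationarity up to an error of exact order $M^{-1/2}$. With adaptive memory and sample size the error disappears, and the predefined step size interval of \cite{KKO} is not needed for the a.s. convergence of the iterates on convex problems. The analysis requires only the one-sided condition \eqref{semi}, which cannot be dropped.

The results are asymptotic: no bound on the number of iterations is claimed, and the adaptive rules have not been tested numerically. The proofs concern backtracking along the projection arc and, for expectations, the sample size rule \eqref{test}. Backtracking along a fixed feasible direction and arbitrary prescribed sample sizes remain to be studied.

\end{document}
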